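# Exact and near-minimum-time SoC balancing of battery energy storage systems based on prespecified-time distributed observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers state-of-charge (SoC) balancing and total power tracking for heterogeneous battery units that have power ratings and may not charge one another. The desired power has a fixed sign, is bounded away from zero, and has bounded size and rate. Each rating exceeds the unit's capacity-proportional share of the peak, and the network is undirected and connected at all times. A distributed controller with bounded gains is constructed that tracks the desired power exactly from any prespecified instant. It also makes all SoCs exactly equal by any prespecified time above an explicit, sharp threshold. A second version balances, for every demand, within any prespecified delay of the best centralized schedule that knows the demand in advance. This version needs one condition: no group of units with unequal C-rates has a total rating strictly inside the demand range. The condition is shown to be necessary for every causal controller.

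## I. Introduction

A battery energy storage system (BESS) has to deliver a requested total power while keeping the SoCs of its units close together. A unit that empties early takes its power rating out of service, so the time needed to remove an imbalance matters. Distributed control is attractive for this task because it needs only communication between neighbors [2].

Many distributed designs use the proportional allocation
$$p_i=\frac{x_i}{x_a}\,p_a, \tag{1}$$
where $x_i$ is the energy available in unit $i$, $x_a$ is its average over the units, and $p_a$ is the average desired power [3]. Meng, Lin and Shamash [4] estimate the two averages by asymptotic and finite-time observers. Yang, Liang, Wang and Liu [1] estimate them in prespecified time, and their main theorem asserts balancing and tracking as $t\to\infty$. Recent work adds prescribed performance [5] and privacy [6] to the estimators.

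However, the prespecified time in [1] concerns the observers and not the SoCs. With exact estimates, (1) discharges all units at the same relative rate. The ratios of the SoCs are then frozen, and their differences vanish only as the units run empty. Qian, Qiu, Lin and Shamash [7] accelerate balancing by means of a "powered SoC", and finite-time consensus protocols exist for droop-controlled batteries [8]. We know of no distributed design that has been shown to approach the minimum balancing time under power ratings and an unknown time-varying demand.

The closest optimality results are centralized. Evans, Tindemans and Angeli [9], [10] prove that using first the units with the longest remaining discharge time maximizes the time to failure for every demand; see also [11]. Their rule measures each unit against a known final level, namely empty. In minimum-time balancing, the level at which the SoCs meet depends on the future demand. When the C-rates (ratings divided by capacities) differ, the correct order of the units can depend on it too.

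This paper strengthens the main theorem of [1] as follows, under Assumptions 1–4 below.

1. Asymptotic balancing is replaced by exact balancing by any prespecified time $T>T^*$, where $T^*$ is explicit and cannot be lowered. The ratings are respected, no power circulates, the gains are bounded, and the graph may switch.
2. Under a condition (C) on the ratings, the balancing time is, for every demand, within any prespecified delay of the minimum attainable with full foresight. Condition (C) holds when the C-rates are equal, and also when there are no ratings, as in [1].
3. If (C) fails, no causal controller has this property, even a centralized one.

Section II describes the network and the BESS. Section III presents the observers, the controller and the main results. Section IV works out two examples, and Section V concludes.

## II. Preliminaries and system description

### A. Preliminaries

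The units are the vertices $\mathcal N=\{1,\dots,N\}$, $N\ge2$, of a graph with piecewise constant adjacency weights $a_{ij}(t)\in\{0,1\}$. Set $b_i=1$ if unit $i$ measures the desired power, and $b_i=0$ otherwise. A set $S\subseteq\mathcal N$ is an *upper set* of $y\in\mathbb R^N$ if $y_i>y_j$ for all $i\in S$ and $j\notin S$.

Discontinuous equations are understood in the sense of Filippov [12], and local solutions exist for bounded measurable right-hand sides. On each undirected edge, $\operatorname{sign}(z_i-z_j)$ and $\operatorname{sign}(z_j-z_i)$ then take opposite values in $[-1,1]$, also when $z_i=z_j$.

One elementary fact is used in both observer proofs. If $z_1,\dots,z_N$ are locally Lipschitz in time, then for almost every $t$ the derivative of $\max_jz_j$ equals $\dot z_i$ for *every* maximizing index $i$. Indeed, $\max_jz_j-z_i$ has a minimum at such a $t$.

### B. System description

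As in [1], unit $i$ has charge capacity $C_i$, constant voltage $V_i$, SoC $s_i$ and output power $p_i$. With $E_i=C_iV_i$,
$$\dot s_i=-p_i/E_i,\qquad s_i(0)\in[0,1]. \tag{2}$$
We treat discharging. Charging is obtained by replacing $s_i$ with $1-s_i$ and reversing the signs of all powers. The outputs must satisfy
$$0\le p_i(t)\le\bar p_i, \tag{3}$$
where $\bar p_i$ is the rating. The lower bound excludes circulating power. Let $E=\sum_iE_i$ and $w_i=E_i/E$.

**Assumption 1.** The total desired power $p^*$ is Lipschitz with constant $\epsilon>0$, and $0<\underline P\le p^*(t)\le\bar P$. Any such function is called a *demand*.

**Assumption 2.** $\bar p_i>w_i\bar P$ for every $i$.

**Assumption 3.** At every instant the graph is undirected and connected.

**Assumption 4.** $b_i=1$ for some $i$.

**Remark 1.** Assumptions 1, 3 and 4 are those of [1], except that the graph may switch. Equal SoCs stay equal only if $p_i=w_ip^*$, so the non-strict form of Assumption 2 is necessary. If no ratings are imposed, take $\bar p_i=\bar P$. Assumption 2 then holds automatically.

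Introduce the normalized quantities
$$u_i=\frac{p_i}{E_i},\quad c_i=\frac{\bar p_i}{E_i},\quad d=\frac{p^*}{E},\quad \underline d=\frac{\underline P}{E},\quad \bar d=\frac{\bar P}{E},\quad \ell=\frac\epsilon E .$$
Here $c_i$ is the C-rate. Fix positive design constants with
$$2r\le\min\{\underline d,\ \min_ic_i-\bar d\},\qquad \bar c\ge\max_ic_i,\qquad \underline w\le\min_iw_i,\qquad \bar E\ge\max_iE_i .$$
Note that $4r\le c_i\le\bar c$.

The mean SoC is $\bar s=\sum_iw_is_i$, and the imbalance is $e_i=s_i-\bar s$. Thus $\sum_iw_ie_i=0$, and (3) gives $|\dot e_i|\le\bar c$. Whenever $\sum_ip_i=p^*$,
$$\dot e_i=d-u_i. \tag{4}$$

The *balancing time* $T_{\rm bal}$ is the first time from which $e$ stays equal to zero. An allocation is *admissible* if it is measurable and satisfies (3) and $\sum_ip_i=p^*$ for all $t\ge0$. For a given initial state and demand, $T_{\rm opt}$ is the infimum of $T_{\rm bal}$ over all admissible allocations. These may be centralized and may use the whole future demand. Also define
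$$T^*=\max_i\max\Big\{\frac{e_i(0)}{c_i-\bar d},\ \frac{-e_i(0)}{\underline d}\Big\}\le\frac1{2r}. \tag{5}$$

**Problem 1.** Given $t_b>0$ and $\delta>0$, design a causal distributed controller such that, for every initial state and every demand,

1. (3) holds for all $t\ge0$, and $\sum_ip_i(t)=p^*(t)$ for all $t\ge t_b$;
2. $T_{\rm bal}\le T^*+\delta$;
3. if possible, $T_{\rm bal}\le T_{\rm opt}+\delta$.

The third objective turns out to be governed by the following condition.

**Condition (C).** If $S\subseteq\mathcal N$ and $\underline P<\sum_{i\in S}\bar p_i<\bar P$, then all units in $S$ have the same C-rate.

**Remark 2.** Condition (C) holds if all C-rates are equal, whatever the capacities. It also holds if $\bar p_i\ge\bar P$ for all $i$.

If every rating is below $(\bar P-\underline P)/2$, then (C) holds only for equal C-rates. To see this, start from two units with different C-rates and add units, if necessary, until the total rating exceeds $\underline P$. The total is then still below $\bar P$.

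## III. Power control based on prespecified-time observers

We first record what no controller can improve. For $S\subseteq\mathcal N$ let $w(S)=\sum_{i\in S}w_i$ and $c(S)=\sum_{i\in S}w_ic_i$, and put
$$f_S(d)=\min\{c(S),d\}-w(S)d=\min\Big\{\sum_{i\in S}w_i(c_i-d),\ (1-w(S))d\Big\}.$$
Then $0\le f_S\le\bar c$ on $[\underline d,\bar d]$. Whenever (3) holds and the demand is met,
$$\sum_{i\in S}w_i(u_i-d)\le f_S(d). \tag{6}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) The maximum of $T_{\rm opt}$ over all demands is $T^*$. Any controller meeting objective 1 has $T_{\rm bal}\ge T^*-\bar ct_b/(2r)$ for some constant demand.*

*(b) For every demand and every $S$,*
$$\sum_{i\in S}w_ie_i(0)\le\int_0^{T_{\rm opt}}f_S(d(t))\,dt,\qquad -\min_ie_i(0)\le\int_0^{T_{\rm opt}}d(t)\,dt .$$

*Proof.* If $T^*>0$, take $u_i=d+e_i(0)/T^*$ up to time $T^*$ and $u_i=d$ afterwards. This allocation is admissible, so $T_{\rm opt}\le T^*$. The case $T^*=0$ is trivial.

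Conversely, let objective 1 hold. By (4), the demand $d\equiv\bar d$ forces $e_i(0)\le\bar ct_b+(c_i-\bar d)T_{\rm bal}$. The demand $d\equiv\underline d$ forces $-e_i(0)\le\bar ct_b+\underline d\,T_{\rm bal}$. This gives the lower bound, and the case $t_b=0$ completes (a).

Part (b) follows by integrating (6) and $\dot e_i\le d$. ∎

### A. The observers

Time is divided into slots $[t_k,t_{k+1})$, where $t_k=kh$ and $k\ge0$. Put
$$m=4\ell h,\qquad M=\frac{2m}{\underline w},\qquad H=\frac5r,\qquad \eta=4\bar ch+2MH .$$
The numbers $m$, $M$ and $\eta$ are proportional to $h$. Choose $h>0$ so small that
$$h\le\min\{t_b,1/r\},\qquad M\le r,\qquad 4\eta\le r\underline w^2\delta. \tag{7}$$

The average desired power $p_a=p^*/N$ is estimated by a standard sliding-mode observer,
$$\dot{\hat p}_i=-K_0\Big[\sum_ja_{ij}\operatorname{sign}(\hat p_i-\hat p_j)+b_i\operatorname{sign}(\hat p_i-p_a)\Big],\qquad \hat p_i(0)=0. \tag{8}$$

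**Lemma 2.** *Under Assumptions 1, 3 and 4, if $K_0\ge\epsilon+\bar P/h$, then $\hat p_i(t)=p_a(t)$ for all $i$ and all $t\ge h$.*

*Proof.* Suppose that $\max_i(\hat p_i-p_a)>0$, and sum (8) over the set $S$ of maximizers. Edges inside $S$ cancel. Each edge leaving $S$ contributes $-K_0$, and so does each $i\in S$ with $b_i=1$. There is at least one such term, so some $i\in S$ has $\dot{\hat p}_i\le-K_0/N$.

Hence the maximum decreases at rate at least $(K_0-\epsilon)/N\ge\bar P/(Nh)$ almost everywhere while it is positive. The minimum is treated symmetrically. The initial errors are at most $\bar P/N$ in size. ∎

All other global quantities come from a second observer. Signum protocols of this kind are known in consensus [13], [14] and in resource allocation [15].

Unit $i$ holds a decreasing, locally Lipschitz bijection $\chi_i$ from an open interval containing $0$ onto $\mathbb R$. Assume $|\chi_i(q)-\chi_i(q')|\ge\kappa|q-q'|$ for some $\kappa>0$. Starting from $q_i=0$, the unit runs
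$$\dot q_i=K\sum_ja_{ij}\operatorname{sign}(z_i-z_j),\qquad z_i=\chi_i(q_i). \tag{9}$$

**Lemma 3.** *Let Assumption 3 hold, let $\max_i\chi_i(0)-\min_i\chi_i(0)\le Z$, and let $K\ge NZ/(2\kappa h)$. After time $h$, all $z_i$ equal the unique $\lambda$ with $\sum_i\chi_i^{-1}(\lambda)=0$. This $\lambda$ lies between $\min_i\chi_i(0)$ and $\max_i\chi_i(0)$.*

*Proof.* By antisymmetry, $\sum_iq_i\equiv0$. Let $S$ be the set of maximizers of $z$.

If $S\ne\mathcal N$, some edge leaves $S$, so $\sum_{i\in S}\dot q_i\ge K$. Some $i\in S$ then has $\dot z_i\le-\kappa K/N$. If $S=\mathcal N$, some $i$ has $\dot q_i\ge0$ and hence $\dot z_i\le0$. The minimum is treated symmetrically.

Thus $z$ stays in its initial range, so $q$ stays in a compact subset of its domain and the solution is global. Moreover, $\max z-\min z$ decreases at rate at least $2\kappa K/N$ while it is positive. Uniqueness of $\lambda$ follows from strict monotonicity. ∎

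### B. The control law

During slot $0$ all outputs are zero, and three copies of (9) run in parallel. With $\vartheta=hr/N$, they are:

| $\chi_i(q)$ | $\kappa$ | $Z$ | agreed value |
|---|---|---|---|
| $E_i-q$ | $1$ | $\bar E$ | $E/N$ |
| $s_i(0)-q/E_i$ | $1/\bar E$ | $1$ | $\bar s(0)$ |
| $s_i(0)-\max\{q,\vartheta q\}$ | $\vartheta$ | $1$ | $\sigma$ |

In the third row, $\sum_iq_i=0$ gives
$$0\le\frac{\sigma-\min_is_i(0)}{\vartheta}\le\sum_i(s_i(0)-\sigma)_+\le N .$$
From time $h$ on, each unit therefore knows $d(t)=p_a(t)/(E/N)$, its own $e_i(0)$, and the number $R_2=\bar s(0)-\sigma+hr$. This number satisfies
$$-\min_ie_i(0)\le R_2\le-\min_ie_i(0)+hr. \tag{10}$$

In slot $k\ge1$, unit $i$ applies
$$p_i(t)=E_i\big(d(t)+v_i^k\big), \tag{11}$$
with $v^1=0$. The offsets will satisfy $\sum_iw_iv_i^k=0$. Hence $e^k=e(t_k)$ obeys $e^2=e(0)$ and $e^{k+1}=e^k-hv^k$. In particular, unit $i$ knows $e_i^k$ one slot ahead.

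For $k\ge2$, the offset $v^k$ is computed during slot $k-1$. Let
$$d_k=d(t_{k-1}),\qquad \underline v^k=M-d_k,\qquad \bar v_i^k=c_i-d_k-m,\qquad c_i'=c_i-m-M .$$
Then $\underline v^k\le-r$, $\bar v_i^k\ge r$ and $c_i'=\bar v_i^k-\underline v^k\ge2r$. Let $[x]_i$ be the point of $[\underline v^k,\bar v_i^k]$ nearest to $x$. For $0<\mu_i\le m/2$, define the soft saturation
$$\varphi_i(x)=[x]_i+\mu_i\tanh\frac{x-[x]_i}{\mu_i}.$$
It is continuously differentiable, with derivative in $(0,1]$.

Given an increasing *priority function* $\pi_i$, unit $i$ runs (9) with
$$\chi_i(q)=\pi_i\big(e_i^k-h\varphi_i^{-1}(q/E_i)\big),\qquad K=\frac{N\bar c\bar E(1+\bar cH)}{rh^2}, \tag{12}$$
and sets $v_i^k=q_i/E_i$ at the end of the slot. Agreement in (9) means
$$\pi_i\big(e_i^k-h\varphi_i^{-1}(v_i^k)\big)=\lambda_k\quad(i\in\mathcal N),\qquad \sum_iw_iv_i^k=0. \tag{13}$$

Two rules for choosing $\pi_i$ and $\mu_i$ are used.

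**Rule A.** Take $\mu_i=m/2$ and
$$\pi_i(x)=\begin{cases}x/g_i,&x\ge0,\\ x/g_0,&x<0,\end{cases} \tag{14}$$
with $g_i=c_i-\bar d-m$ and $g_0=\underline d-M$.

**Rule B.** In the *first stage*, take
$$R_{k+1}=R_k+h\underline v^k,\qquad \pi_i(x)=\frac{x+R_{k+1}}{c_i'},\qquad \mu_i=\frac{mc_i'}{2\bar c}. \tag{15}$$
This stage lasts up to and including the first slot with $\lambda_k\le0$. In the *second stage*, take $\mu_i=m/2$ and $\pi_i(x)=x/r$, which is (14) with $g_i=g_0=r$.

The first stage is a smoothed form of the discrete-time rule of [10], applied to the energy stored above the lowest SoC. The second stage favors the highest SoC.

For these priorities, (13) has a unique solution by strict monotonicity. Lemmas 4–7 concern the recursion defined by (13), under Assumptions 1 and 2. The proof of Theorem 1 checks that the gain in (12) suffices to realize it.

**Lemma 4.** *Let $k\ge2$, let $v^k$ solve (13) for any vector $e^k$, and let $t$ lie in slot $k$.*

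*(a) $0<d(t)+v_i^k<c_i$.*

*(b) $\pi_i(e_i^{k+1})>\lambda_k$ if and only if $v_i^k>\bar v_i^k$. Likewise, $\pi_i(e_i^{k+1})<\lambda_k$ if and only if $v_i^k<\underline v^k$.*

*(c) Let $W$ be an upper set of $(\pi_i(e_i^{k+1}))_i$. Then*
$$\sum_{i\in S}w_iv_i^k\ge f_S(d(t))-2M \tag{16}$$
*holds for $S=W$. If $c(W)\le\underline d$, it holds for every $S\subseteq W$.*

*Proof.* (a) We have $|d(t)-d_k|\le2\ell h=m/2$ and $\underline v^k-m/2<v_i^k<\bar v_i^k+m/2$.

(b) Put $x=\varphi_i^{-1}(v_i^k)$. By (13), $\pi_i(e_i^{k+1})>\lambda_k$ means $\varphi_i(x)<x$. This holds exactly when $x>\bar v_i^k$, that is, when $v_i^k>\bar v_i^k$. The other statement is symmetric.

(c) Either all units in $W$ have priority above $\lambda_k$, or all units outside $W$ have priority below it. In the first case, (b) gives
$$\sum_{i\in W}w_iv_i^k\ge\sum_{i\in W}w_i(c_i-d_k-m).$$
In the second case, (b) and the zero sum give
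$$\sum_{i\in W}w_iv_i^k\ge(1-w(W))(d_k-M).$$
Either bound yields (16) for $W$.

If $c(W)\le\underline d$, then $f_S(d)=\sum_{i\in S}w_i(c_i-d)$ for all $S\subseteq W$. Subtracting the inequalities $w_iv_i^k\le w_i(c_i-d(t))$ for $i\in W\setminus S$ gives (16) for $S$. ∎

**Lemma 5.** *Let slot $k$ belong to Rule A or to the second stage of Rule B, and put $\Gamma(e)=\max_i|\pi_i(e_i)|$. Then $\Gamma(e^{k+1})\le(\Gamma(e^k)-h)_+$.*

*Proof.* Write $\Gamma'=(\Gamma(e^k)-h)_+$, and compare $v^k$ with $v'=e^k/\max\{\Gamma(e^k),h\}$. This vector satisfies
$$\sum_iw_iv_i'=0,\qquad \underline v^k\le-g_0\le v_i'\le g_i\le\bar v_i^k,\qquad \Gamma(e^k-hv')=\Gamma' .$$
Suppose that $\pi_i(e_i^{k+1})>\Gamma'$. Then $v_i^k<v_i'\le\bar v_i^k$, so Lemma 4(b) gives $\lambda_k\ge\pi_i(e_i^{k+1})>\Gamma'$.

Both offset vectors have weighted sum zero, so some $j$ has $v_j^k>v_j'\ge\underline v^k$. Lemma 4(b) now gives $\lambda_k\le\pi_j(e_j^{k+1})<\Gamma'$, a contradiction. The case $\pi_i(e_i^{k+1})<-\Gamma'$ is symmetric. ∎

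The next lemma shows that, when the first stage ends, the units still above the lowest level cannot carry the peak demand. Condition (C) will be applied to this group.

**Lemma 6.** *The first stage of Rule B consists of finitely many slots $2,\dots,n_0-1$. Put $y_i^k=(e_i^k+R_k)/c_i'$ and $U=\{i:y_i^{n_0}>0\}$. Then:*

*(a) every upper set of $y^{n_0}$ is an upper set of $y^k$ for $2\le k\le n_0$;*

*(b) $t_{n_0}\le\min\{H,\ T_{\rm opt}+\eta/(2r)\}$;*

*(c) $U\ne\mathcal N$, $c(U)<\bar d$, and $-2\bar ch\le e_j^{n_0}+R_{n_0}\le0$ for $j\notin U$.*

*Proof.* Since $\mu_i/c_i'$ does not depend on $i$, we can write $\varphi_i(\underline v^k+c_i'\xi)=\underline v^k+c_i'\Phi(\xi)$ with one function $\Phi$ for all units. This function is increasing and 1-Lipschitz, with $\Phi(0)=0$ and $\Phi<2$. Equations (13) and (15) give
$$\pi_i(e_i^{k+1})=y_i^{k+1}=y_i^k-h\,\Phi\Big(\frac{y_i^k-\lambda_k}{h}\Big). \tag{17}$$
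The right side is the same nondecreasing function of $y_i^k$ for every $i$. This proves (a).

Equation (17) also gives $y_i^{k+1}\ge\min\{y_i^k,\lambda_k\}$, and $y^2\ge0$ by (10). So in every slot $k$ of the first stage, $y^k\ge0$ and $R_k=\sum_iw_ic_i'y_i^k\ge0$. On the other hand, $R_2\le1+hr$ and $R_{k+1}\le R_k-hr$. The stage therefore ends, with $t_{n_0}\le4h+1/r\le H$.

Next, (10), Lemma 1(b) and $R_{n_0-1}\ge0$ give
$$\int_0^{T_{\rm opt}}d(t)\,dt+hr\ \ge\ R_2\ \ge\ \sum_{k=2}^{n_0-2}h(d_k-M)\ \ge\ \int_0^{t_{n_0}}d(t)\,dt-3\bar ch-2MH .$$
Since $d\ge2r$, part (b) follows.

For (c), take $k=n_0-1$, so that $\lambda_k\le0$. By Lemma 4(b), every $i\in U$ has $v_i^k>\bar v_i^k>0$. Hence $U\ne\mathcal N$. The other units have $v_j^k>M-d_k-m/2$, so
$$0=\sum_iw_iv_i^k\ \ge\ c(U)-d_k-m+M\underline w\ =\ c(U)-d_k+m .$$
Thus $c(U)<\bar d$. Finally, $y^k\ge0$ and $\Phi<2$ give $y_j^{n_0}\ge-2h$. ∎

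**Lemma 7.** *Under Condition (C) and Rule B, there is $n\ge n_0$ with $t_n\le T_{\rm opt}+\eta/(2r)$ and $\max_i|e_i^n|\le3\eta/\underline w^2$.*

*Proof.* Take $n=\max\{n_0,\lceil T_{\rm opt}/h\rceil\}$. By Lemma 1(a), Lemma 6(b) and $h\le\eta/(2r)$,
$$T_{\rm opt}\le t_n\le\min\{H,\ T_{\rm opt}+\eta/(2r)\}.$$
Write $\|e\|=\sum_iw_i|e_i|$.

*Step 1: the second stage is nonexpansive.* In this stage,
$$e_i^{k+1}=e_i^k-h\,\varphi_i\Big(\frac{e_i^k-r\lambda_k}{h}\Big). \tag{18}$$
The right side is nondecreasing in $\lambda_k$, and it is nondecreasing and 1-Lipschitz in $e_i^k$.

Take two states $e^k$ and $\tilde e^k$ of weighted mean zero, labeled so that $\tilde\lambda_k\le\lambda_k$. Then $(\tilde e_i^{k+1}-e_i^{k+1})_+\le(\tilde e_i^k-e_i^k)_+$ for every $i$. For a vector of weighted mean zero, the norm is twice the weighted sum of the positive parts. Hence
$$\|\tilde e^{k+1}-e^{k+1}\|\le\|\tilde e^k-e^k\| .$$
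This is the usual argument for monotone conservative maps [16].

*Step 2: a comparison trajectory.* Obtain $\tilde e^{n_0}$ from $e^{n_0}$ by replacing the entries outside $U$ with their weighted average. Let $\tilde e^k$ evolve by the second stage with the same samples $d_k$. By Lemma 6(c) and Step 1,
$$\|\tilde e^n-e^n\|\le2\bar ch. \tag{19}$$

Let $U_k$ be the set of indices at which $\tilde e^k$ is not minimal. Then $U_{n_0}=U$.

At a minimal entry, the argument of $\varphi_i$ in (18) is nonpositive, since otherwise all offsets would be positive. In the second stage, all $\varphi_i$ coincide on $(-\infty,0]$. By the monotonicity of (18), minimal entries therefore remain equal and minimal. Hence $U_{k+1}\subseteq U_k$.

*Step 3: the set $S=U_n$ is discharged at almost its maximal rate throughout.* We claim that (16) holds for $S$ in all slots $2,\dots,n-1$, where the offsets of $\tilde e$ are used from slot $n_0$ on. Since $c(U)<\bar d$, Condition (C) leaves two cases.

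Suppose first that $c(U)\le\underline d$. In the first stage, $U$ is an upper set of $y^{k+1}$ by Lemma 6(a), and $S\subseteq U$. In the second stage, $U_{k+1}$ is an upper set of $\tilde e^{k+1}$, and $S\subseteq U_{k+1}\subseteq U$. Lemma 4(c) gives the claim in both stages.

Suppose instead that all units in $U$ have the same C-rate. In the second stage they share one function $\varphi_i$. By Step 2, this function also describes the motion of the units outside $U$. Thus (18) applies a single nondecreasing function to all entries of $\tilde e^k$. Since $S$ is an upper set of $\tilde e^n$, it is an upper set of $\tilde e^k$ for all $n_0\le k\le n$.

On $U$, the vectors $\tilde e^{n_0}$ and $y^{n_0}$ are ordered alike, and $U$ is an upper set of $y^{n_0}$. So $S$ is an upper set of $y^{n_0}$, and by Lemma 6(a) of every earlier $y^k$. Lemma 4(c) again gives the claim.

*Step 4: conclusion.* The replacement in Step 2 did not change the entries in $S$. Sum (16) over the slots, and use Lemma 1(b) with $t_n\ge T_{\rm opt}$:
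$$\sum_{i\in S}w_i\tilde e_i^n\le\sum_{i\in S}w_ie_i(0)-\int_0^{t_n}f_S(d(t))\,dt+2\bar ch+2MH\le\eta .$$
The left side equals $-(1-w(S))\min_i\tilde e_i^n$. Hence $\min_i\tilde e_i^n\ge-\eta/\underline w$, and so $\|\tilde e^n\|\le2\eta/\underline w$. By (19), $\|e^n\|\le3\eta/\underline w$, which gives the stated bound. ∎

### C. Main results

**Theorem 1.** *Suppose that Assumptions 1–4 hold for the BESS (2). Let $t_b,\delta>0$, choose $h$ by (7), and choose the gains as in Lemmas 2 and 3 and (12). Then, for every initial state and every demand, the controller (11) has the following properties.*

1. *Under either rule, $0\le p_i(t)\le\bar p_i$ for all $t\ge0$, and $\sum_ip_i(t)=p^*(t)$ for all $t\ge t_b$.*
2. *Under Rule A, $s_1(t)=\dots=s_N(t)$ for all $t\ge T^*+\delta$.*
3. *Under Rule B, if Condition (C) holds, $s_1(t)=\dots=s_N(t)$ for all $t\ge T_{\rm opt}+\delta$.*

*Proof.* We first check that the observer (9), (12) realizes the recursion (13). All slopes of $\pi_i$ are at least $1/\bar c$, and $\varphi_i$ is 1-Lipschitz. So we may take $\kappa=h/(\bar c\bar E)$.

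Put $B=1+\bar cH$. By Lemmas 4(a) and 6(b), $|e_i^k|\le B$ during the first stage of Rule B and at its end. During that stage $-\bar ch\le R_{k+1}\le2$, so $|R_{k+1}|\le B$ and $|\chi_i(0)|\le B/r$. Under (14), $|\chi_i(0)|\le\Gamma(e^k)\le B/r$, because $g_i,g_0\ge r$ and $\Gamma$ does not increase.

Thus $Z=2B/r$ is valid along the whole recursion, and the gain in (12) equals $NZ/(2\kappa h)$. By Lemma 3 and induction on $k$, the units compute exactly the solution of (13).

Part 1 now follows from Lemma 2, Lemma 4(a), $\sum_iw_iv_i^k=0$ and $h\le t_b$.

For part 2, the ratios $(c_i-\bar d)/g_i$ and $\underline d/g_0$ are at most $1+M/r$. Hence $\Gamma(e^2)\le(1+M/r)T^*$. By Lemma 5, the imbalance vanishes after at most $\lceil\Gamma(e^2)/h\rceil$ further slots, and all later offsets are zero. Using (5) and (7),
$$T_{\rm bal}\le T^*+\frac{M}{2r^2}+3h\le T^*+\frac{2\eta}{r}\le T^*+\delta .$$

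For part 3, apply Lemma 5 from the index $n$ of Lemma 7:
$$T_{\rm bal}\le T_{\rm opt}+\frac{\eta}{2r}+\frac{3\eta}{r\underline w^2}+h\le T_{\rm opt}+\frac{4\eta}{r\underline w^2}\le T_{\rm opt}+\delta .\qquad∎$$

By Lemma 1(a), the threshold $T^*$ in part 2 cannot be replaced by a smaller number independent of $t_b$. The next theorem shows that Condition (C) in part 3 cannot be weakened. A controller is *causal* if, from a given initial state, demands that agree up to some time produce the same outputs up to that time.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and Condition (C) fails. Then there are $\delta>0$, an initial state and two demands with the following property. No causal controller, centralized or distributed, achieves both objective 1 with $t_b\le\delta$ and $T_{\rm bal}\le T_{\rm opt}+\delta$ for both demands.*

*Proof.* Choose $S$ on which $c_i$ is not constant and such that $d_S=c(S)$ lies in $(\underline d,\bar d)$. Put $w=w(S)$. Then $w<1$, because $c(\mathcal N)>\bar d$. Take $\tau>0$ with
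$$2\ell\tau\le\min\{d_S-\underline d,\ \bar d-d_S\},\qquad 4\bar c\tau<1 .$$
For $\rho\in[0,\ell]$, define the demand
$$d^\rho(t)=\begin{cases}d_S-\ell(\tau-t),&0\le t\le\tau,\\ d_S+\rho\min\{t-\tau,2\tau\},&t>\tau .\end{cases}$$
The initial state is
$$s_j(0)=\frac12\quad(j\notin S),\qquad s_i(0)=\frac12+\frac{c_i}{d_S}\int_0^{2\tau}d^0(t)\,dt\quad(i\in S).$$

*A fast allocation for each demand.* For small $\rho\ge0$, the intermediate value theorem gives $\theta_\rho\in[\tau,2\tau]$ with
$$\theta_\rho-\tau=\frac{w\nu}{d_S},\qquad\text{where }\nu=\frac{\rho\,\theta_\rho^2}{2(1-w)} .$$
Here $\theta_0=\tau$, and $\theta_\rho>\tau$ for $\rho>0$. Put $T_\rho=\tau+\theta_\rho$. For $i\in S$ and $j\notin S$, use
$$u_i=\frac{c_id^\rho}{d_S}+\frac{2\nu}{\tau}\Big(1-\frac{wc_i}{d_S}\Big)\mathbf 1_{\{t<\tau/2\}},\qquad u_j=0\qquad\text{on }[0,\tau],$$
$$u_i=c_i,\qquad u_j=\frac{d^\rho-d_S}{1-w}\qquad\text{on }(\tau,T_\rho].$$

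The weighted sum of these inputs is $d^\rho$. On $[0,\tau/2]$, the term $c_id^\rho/d_S$ is bounded away from $0$ and $c_i$, so $0\le u_i\le c_i$ for small $\rho$. Also $u_j\le\min_lc_l$, because $d_S\ge w\min_lc_l$ and $d^\rho<\min_lc_l$.

Integration shows that every SoC equals $\frac12-\nu$ at time $T_\rho$. From then on, $u_i=d^\rho$ for all units keeps them equal. Thus $T_{\rm opt}\le T_\rho$. This allocation attains equality in (6) on $[0,T_\rho]$, so
$$\sum_{i\in S}w_ie_i(0)=\int_0^{T_\rho}f_S(d^\rho(t))\,dt. \tag{20}$$

*Near-optimality determines the state at time $\tau$.* Suppose a controller meets objective 1 with $t_b\le\delta<\tau$, and has $T_{\rm bal}\le T_\rho+\delta$ for the demand $d^\rho$. Then $|e_i(T_\rho)|\le\bar c\delta$ and $|e_i(\delta)-e_i(0)|\le\bar c\delta$. By (4) and (20),
$$\int_\delta^{T_\rho}\Big[f_S(d^\rho)-\sum_{i\in S}w_i(u_i-d^\rho)\Big]dt\le2\bar c\delta .$$
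The integrand is nonnegative by (6), and on $[\tau,T_\rho]$ it equals $\sum_{i\in S}w_i(c_i-u_i)$. Hence, for each $i\in S$,
$$0\le c_i\theta_\rho-\int_\tau^{T_\rho}u_i\,dt\le\frac{2\bar c\delta}{\underline w}.$$

Fix $i,j\in S$ with $c_i\ne c_j$. Since $|s_i(T_\rho)-s_j(T_\rho)|\le\bar c\delta$,
$$\big|s_i(\tau)-s_j(\tau)-(c_i-c_j)\theta_\rho\big|\le\frac{3\bar c\delta}{\underline w}. \tag{21}$$

Apply (21) to $\rho=0$ and to one fixed small $\rho>0$. The two demands agree on $[0,\tau]$, so a causal controller produces the same $s(\tau)$ for both. Therefore
$$|c_i-c_j|(\theta_\rho-\tau)\le\frac{6\bar c\delta}{\underline w},$$
which is false for small $\delta$. ∎

**Remark 3.** Under Assumptions 1–4, the two theorems show that objectives 1 and 3 can be met for all $t_b,\delta>0$ if and only if (C) holds. Whenever some causal controller can do this, the distributed Rule B does it with a fixed number of scalar states per unit.

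**Remark 4.** Without ratings, as in [1], Assumption 2 and Condition (C) hold automatically. In that case $T_{\rm opt}$ is determined by
$$\int_0^{T_{\rm opt}}p^*(t)\,dt=\sum_iE_i\big(s_i(0)-\min_js_j(0)\big).$$
Lemma 1(b) gives the lower bound, and sharing $p^*$ in proportion to the summands attains it. So the units meet arbitrarily close to the lowest initial SoC. Under (1) with exact estimates, unequal SoCs meet only at zero.

**Remark 5.** Unlike [1], Theorem 1 does not assume that the SoCs remain in a given range. Each $s_i$ is nonincreasing, so $\bar s(T_{\rm bal})\le s_i(t)\le s_i(0)$ up to time $T_{\rm bal}$. If the mean SoC is still above a safety limit at that time, no unit has crossed the limit.

**Remark 6.** The parameters depend on $N$, the demand bounds and bounds on the battery data. They do not depend on the graph, the initial SoCs or the actual demand. For fixed $t_b$ and $\delta$ the gains are constant, whereas the gain in [1] is unbounded near $t_b$.

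The design has costs. The gain in (12) grows like $h^{-2}$, the outputs can jump between slots, and no power is delivered in slot $0$. The analysis also assumes the exact model (2), a common clock and delay-free communication.

## IV. Examples

The values below come from the formulas of Section III and are not simulated.

**Example 1.** Take the six units of [1], with $E_i=4400$ Wh and
$$s(0)=(0.95,\,0.86,\,0.83,\,0.93,\,0.97,\,0.88).$$
Let $\bar p_i=2200$ W, $\underline P=1000$ W and $\bar P=8400$ W. Assumption 2 and Condition (C) hold, and $T^*=1.936$ h.

For a constant demand, $T_{\rm opt}$ is given by the expression for $T^*$ with $\underline d=\bar d=d$. It is about $27.7$ min at $4200$ W and $22$ min at $8400$ W. Rule B comes within $\delta$ of each value without knowing that the demand will stay constant.

By comparison, after $22$ min at $8400$ W, the law (1) with exact averages has reduced the largest SoC difference only from $0.14$ to about $0.122$. That difference reaches $0.01$ only when the mean SoC has fallen to about $0.065$.

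**Example 2.** In Example 1, change the rating of unit 1 to any value $\bar p_1>1400$ W other than $2200$ W. The smallest total rating of a group with unequal C-rates is then $\bar p_1+2200$ W.

If $\bar p_1\ge6200$ W, Condition (C) holds, and Rule B remains within $\delta$ of the optimum for every demand. If $\bar p_1<6200$ W, Theorem 2 shows that, for small $t_b$ and $\delta$, no causal controller does so for all initial states and demands. Rule A still guarantees balancing by $T^*+\delta$.

## V. Conclusions

Under Assumptions 1–4, prespecified-time observers with bounded gains yield exact power tracking and exact SoC balancing, within the ratings and without circulating power. Any balancing time above the sharp threshold $T^*$ can be prespecified. The minimum time attainable with full foresight can be approached for all initial states and demands exactly when Condition (C) holds, and a distributed controller then suffices. Demands that change sign, communication delays, and the size of the unavoidable loss when (C) fails are not treated here.

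## References

[1] W. Yang, S.-M. Liang, Y.-W. Wang, and Z.-W. Liu, "Prespecified-time observer-based distributed control of battery energy storage systems," arXiv:2206.14635, 2022.

[2] H. Cai and G. Hu, "Distributed control scheme for package-level state-of-charge balancing of grid-connected battery energy storage system," *IEEE Trans. Ind. Informat.*, vol. 12, no. 5, 2016.

[3] L. Xing *et al.*, "Distributed state-of-charge balance control with event-triggered signal transmissions for multiple energy storage systems in smart grid," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 49, no. 8, 2019.

[4] T. Meng, Z. Lin, and Y. A. Shamash, "Distributed cooperative control of battery energy storage systems in DC microgrids," *IEEE/CAA J. Autom. Sinica*, vol. 8, no. 3, 2021.

[5] Y. Zhang, Z. Liu, F. Wang, and Z. Chen, "Distributed cooperative control with prescribed performance of BESSs with a unified discharge constrain for power allocation under dynamic load," arXiv:2609.22889, 2026.

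[6] M. Maithripala, C. Qiu, and Z. Lin, "Dynamic average consensus with privacy guarantees and its application to battery energy storage systems," arXiv:2603.09904, 2026.

[7] Y. Qian, C. Qiu, Z. Lin, and Y. A. Shamash, "New conditions and controllers for state-of-charge balancing in battery energy storage systems," *IEEE Trans. Autom. Control*.

[8] J. Hu and A. Lanzon, "Distributed finite-time consensus control for heterogeneous battery energy storage systems in droop-controlled microgrids," *IEEE Trans. Smart Grid*, vol. 10, no. 5, 2019.

[9] M. Evans, S. H. Tindemans, and D. Angeli, "Robustly maximal utilisation of energy-constrained distributed resources," arXiv:1710.06302, 2017.

[10] M. P. Evans, S. H. Tindemans, and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044, 2018.

[11] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

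[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, 2006.

[14] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, no. 12, 2012.

[15] M. Doostmohammadian and A. Aghasi, "Robust-to-noise algorithms for distributed resource allocation and scheduling," arXiv:2311.18646, 2023.

[16] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, no. 3, 1980.
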